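\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\gP}{\gamma_{\mathrm{P}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp bounds on the malus in optimal ESG disclosure contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear--quadratic--Gaussian model of ESG disclosure with signed actions, independent signals and one traded factor, Ben Tahar, Possama\"i and Tan found that the optimal linear contract can load negatively on an agent's own signal. We determine how far this \emph{malus} can go. For fixed preferences, we describe exactly the optimal effort profiles generated by all non-degenerate Gaussian information structures, with correlated signals and any number of factors. Independent signals and one factor already generate all of them. Total negative effort is at most
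\[
\bigg(\frac{\sqrt{1+\gP/\bar\gamma}-1}{\sqrt{1+\gP/\bar\gamma}+1}\bigg)^2
\]
times total positive effort, where $\gP$ is the principal's risk aversion and $\bar\gamma$ is the harmonic mean of those of the agents. Large teams approach this constant. For $n$ agents with a common cost and a common risk aversion $\gamma$, we compute the lowest possible loadings, and show that the least possible number of agents without a malus is $\min\{n,4\sqrt{n\gamma/\gP}\}$, up to an error below $5$. In the one-factor model, however, such agents receive no malus unless some correlation parameter exceeds $0.98$ in absolute value. Finally, an own-signal loading vanishes for at most $n$ values of $\gP$, and for $n\ge3$ it can change sign at any $n$ prescribed values.
\end{abstract}

\section{Introduction}\label{sec:intro}

A platform that pays for ESG data has to take a view on the noise in those data. Part of this noise may move with traded assets, since carbon exposure is reflected in stock returns, see Bolton and Kacperczyk \cite{BK}. Another part comes from measurement, on which rating agencies disagree substantially, see Berg, K\"olbel, and Rigobon \cite{BKR}. The joint law of signals and prices is therefore hard to pin down, and it is useful to know which predictions of a contracting model hold whatever this law may be.

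\medskip
Ben Tahar, Possama\"i, and Tan \cite{BPT} study a risk-averse principal and $n$ agents whose signals are mutually independent and correlated with one traded factor. They compute the optimal linear contract. Each agent's loading on his own signal is positive when the team is fully symmetric, and also when the principal's risk aversion $\gP$ lies below an unspecified threshold. In general it can be negative, and the agent is then induced to degrade his signal. The evidence for this malus consists of a sign test in the limit $\gP\to\infty$, stated in terms of the optimal contract itself, and of a four-agent calibration in which one loading crosses zero once. This leaves open how deep a malus can be, how many agents can receive one, and whether a richer covariance would produce more extreme behaviour.

\medskip
We answer these questions. We keep the exponential utilities, quadratic costs, real-valued actions and linear contracts of \cite{BPT}, and let the covariance of signals and factors be any constant positive definite matrix. For fixed preferences, the resulting set of optimal own-signal loadings is described by an inequality with one scalar parameter (Theorem \ref{th:range}). Every point of this set is reached by an explicit instance of the model of \cite{BPT}. Extending that model to correlated signals or to several factors therefore produces no new effort profile.

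\medskip
This description gives sharp bounds. For agents with identical preferences, we find the lowest possible value of the $k$th smallest loading, for each $k<n$, and the exact maximal number of maluses (Theorem \ref{th:homog}). At any fixed $\gP>0$, all but $O(\sqrt n)$ agents can receive one. For arbitrary preferences, we find the best bound, uniform in the team, on the ratio of total negative to total positive effort. We also give an explicit level of $\gP$ below which an agent's loading is positive under every information structure (Theorem \ref{th:hetero}).

\medskip
We then let $\gP$ vary. The results of \cite{BPT} for small and for large $\gP$ cannot be joined by a single-crossing theorem. Given $n\ge3$, any risk aversions of the agents and any non-zero correlations of a common sign, we choose costs and signal scales so that one loading changes sign at $n$ prescribed values of $\gP$. No information structure allows more zeros (Theorem \ref{th:crossings}).

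\medskip
The model belongs to the theory of moral hazard in teams of Holmstr\"om \cite{H82}, in the linear framework of Holmstr\"om and Milgrom \cite{HM87,HM90}. Continuous-time versions are due to Koo, Shim, and Sung \cite{KSS} and to \'Elie and Possama\"i \cite{EP}. Our first-order conditions are a routine combination of that framework with the risk-sharing rule of Wilson \cite{W68}. The idea of describing outcomes across all information structures comes from Bergemann and Morris \cite{BM}, and Bergemann, Heumann, and Morris \cite{BHM} show in a Gaussian game that a small class of structures suffices. In those papers it is the players' private information that varies. Babichenko, Talgam-Cohen, Xu, and Zabarnyi \cite{BTXZ} vary the principal's information about a single agent, and Yildirim \cite{Y26} designs Gaussian ratings for several agents with career concerns. Our main proof replaces vectors by their lengths, a device used by Zhang \cite{Z00} and by Kim and Kojima \cite{KK} to prove that certain semidefinite relaxations are exact.

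\medskip
The scope of the results is the following. They concern optimal linear contracts with signed actions. The reduction to one factor is carried out for given preferences. It preserves efforts and the surplus they create, but need not preserve cross-signal loadings or factor tilts. Moreover, with identical preferences a one-factor malus requires a correlation parameter close to $\pm1$, which we quantify in Corollary \ref{cor:098}.

\medskip
Section \ref{sec:model} sets up the model. Section \ref{sec:results} gives the exact range, the bounds for homogeneous and heterogeneous preferences, and the dependence on $\gP$. The longer proofs are in Appendix \ref{app:proofs}, and Appendix \ref{app:num} contains two examples that can be checked by hand.

{\small\paragraph{Notation and conventions.}
Throughout, $n\ge2$, and sums without a stated range run over $\{1,\dots,n\}$. We write $1_n$ for the vector of ones, $e_i$ for the canonical basis vectors, $\odot$ for the entrywise product, and $\Diag[x_i]$ for the diagonal matrix with entries $x_1,\dots,x_n$. The norm $\|\cdot\|$ is Euclidean, and $\|z\|_\Sigma^2\coloneqq z^\top\Sigma z$. The symbols $\succeq$ and $\succ$ refer to the order of quadratic forms. For $a\in\R$, $a^\pm\coloneqq\max\{\pm a,0\}$.}

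\section{Principal--multiagent model with general covariance}\label{sec:model}

The \emph{preferences} consist of costs $c_i>0$ and risk aversions $\gamma_i>0$ for the agents, and of a risk aversion $\gP\in(0,\infty]$ for the principal. An \emph{information structure} consists of an integer $\ell\ge0$ and a symmetric matrix $\Sigma\succ0$ of size $n+\ell$. This matrix is the instantaneous covariance of the contractible diffusion
\[
X\coloneqq(Q^1,\dots,Q^n,\log S^1,\dots,\log S^\ell)^\top,
\]
observed on $[0,T]$. The drift of the signal $Q^i$ is the real-valued action of agent $i$. The log-prices have a constant drift $\mu\in\R^\ell$.

\medskip
We call \emph{one-factor} the structures of \cite{BPT}, for which $\ell=1$ and
\begin{equation}\label{eq:onefactor}
\Sigma=\begin{pmatrix}\Diag[\nu_i^2]&\frac{\sigma}{\sqrt n}\,\rho\odot\nu\\[0.3em] \frac{\sigma}{\sqrt n}(\rho\odot\nu)^\top&\sigma^2\end{pmatrix},\qquad \sigma>0,\ \nu\in(0,\infty)^n,\ \rho\in(-1,1)^n.
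\end{equation}

\subsection{Problem of the agents}

Agent $i$ receives $k_i+z^i\cdot(X_T-X_0)$, with $k_i\in\R$ and $z^i\in\R^{n+\ell}$. He has exponential utility and bears the running cost $c_ia_i^2/2$. Under constant actions $a\in\R^n$, his certainty equivalent is
\[
k_i+T\Big(z^i\cdot(a,\mu)-\frac{c_i}{2}a_i^2-\frac{\gamma_i}{2}\|z^i\|_\Sigma^2\Big).
\]
He therefore chooses $a_i=z^i_i/c_i$. This is also the equilibrium action of the dynamic game in \cite[Section 2.2]{BPT}.

\subsection{Problem of the principal}

The principal applies an exponential utility with coefficient $\gP$ to the sum of the terminal signals, net of payments and divided by $n$. She sets each $k_i$ so that participation binds. Put
\[
b\coloneqq e_1+\dots+e_n\in\R^{n+\ell},\qquad z^0\coloneqq b-\sum_iz^i,\qquad \gamma_0\coloneqq\gP/n.
\]
Up to an additive constant, her certainty equivalent is $Tf(z)$, where
\begin{equation}\label{eq:f}
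f(z)\coloneqq\frac1n\sum_i\frac1{c_i}\Big(z^i_i-\frac{(z^i_i)^2}{2}\Big)-\frac1{2n}\sum_{i=0}^n\gamma_i\|z^i\|_\Sigma^2.
\end{equation}
When $\gP=\infty$, we impose $z^0=0$ and omit the term $i=0$. Under \eqref{eq:onefactor}, $f$ is the function in \cite[Equation (2.4)]{BPT}, and $\gP=\infty$ gives the constrained problem of \cite[Section 3.2]{BPT}.

\medskip
The function $f$ is a strictly concave quadratic, so it has a unique maximiser $z^\star$. All our statements concern this maximiser. We call $d^\star\coloneqq(z^{\star,i}_i)_{i\le n}$ the \emph{optimal diagonal}; in \cite{BPT}, $d_i^\star$ is written $z^{Q,i,i,\star}$. The optimal actions are $a_i^\star=d_i^\star/c_i$, and agent $i$ \emph{receives a malus} if $d_i^\star<0$.

\subsection{First-order conditions}

Define
\[
\bar\gamma\coloneqq\frac{n}{\sum_i1/\gamma_i},\qquad
\eps\coloneqq\Big(\frac n{\gP}+\frac n{\bar\gamma}\Big)^{-1},\qquad
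\theta_i\coloneqq\frac{\eps}{\gamma_i}\in(0,1),\qquad
\theta_0\coloneqq1-\sum_i\theta_i=\frac{\bar\gamma}{\bar\gamma+\gP}.
\]
The $\theta_i$ are the shares of efficient risk sharing, and $\gP\mapsto\eps$ is an increasing bijection from $(0,\infty]$ onto $(0,\bar\gamma/n]$. Let $P\succ0$ be the upper left $n\times n$ block of $\Sigma^{-1}$, and set
\[
M(\eps)\coloneqq\Diag\big[\gamma_i(c_i\gamma_i+P_{ii})\big]-\eps P,\qquad
w_i(d)\coloneqq\frac{(d_i-\theta_i)(1-d_i)}{c_i},\quad d\in\R^n.
\]

\begin{proposition}[Reduced first-order conditions]\label{prop:foc}
The matrix $M(\cdot)$ is positive definite on $[0,\bar\gamma/n]$. A vector $d\in\R^n$ is the optimal diagonal if and only if $u_i\coloneqq(1-d_i)/(c_i\gamma_i)$ satisfies
\begin{equation}\label{eq:foc}
d_i-\theta_i=P_{ii}u_i-\theta_i(Pu)_i,\quad i\in\{1,\dots,n\},
\end{equation}
or equivalently $M(\eps)u=(\gamma_i-\eps)_{i\le n}$. Moreover
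\begin{equation}\label{eq:surplus}
f(z^\star)+\frac{\eps}{2n}\|b\|_\Sigma^2=\frac1{2n}\sum_i\frac{\theta_i+(1-\theta_i)d_i^\star}{c_i}.
\end{equation}
\end{proposition}

The left-hand side of \eqref{eq:surplus} is the principal's gain over zero effort with efficient risk sharing. We call it the \emph{surplus}. It depends on the information structure only through $d^\star$.

\medskip
For a one-factor structure, block inversion and the Sherman--Morrison formula give
\begin{equation}\label{eq:P}
P=\Diag[\nu_i^{-2}]+\beta\beta^\top,\qquad \beta_i\coloneqq\frac{\rho_i}{\nu_i\sqrt{n-\|\rho\|^2}}.
\end{equation}
Thus $d^\star$ does not depend on $\sigma$, and is unchanged when $\rho$ is replaced by $-\rho$. With $x\coloneqq\beta\cdot u$, system \eqref{eq:foc} becomes
\begin{equation}\label{eq:foc1}
E_iu_i=1-\theta_i+\theta_i\beta_ix,\qquad E_i\coloneqq c_i\gamma_i+(1-\theta_i)\nu_i^{-2}+\beta_i^2.
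\end{equation}

\begin{remark}\label{rem:diag}
If $P$ is diagonal, then \eqref{eq:foc} says that $d_i^\star-\theta_i$ and $1-d_i^\star$ have the same sign, so $\theta_i<d_i^\star<1$. This is the case for independent signals without a factor. It would also be the case in {\rm\cite{BPT}} if the $n$ Brownian components whose sum drives $S$ were separately contractible. As in the formulas of that paper, our one-factor contracts depend on $(Q,S)$ only.
\end{remark}

\section{Range and sign structure of the optimal diagonal}\label{sec:results}

\subsection{Exact range}

To keep track of the strength of correlations, we say that a structure is \emph{$\lambda$-separated}, for $\lambda\in(0,1)$, if
\[
P\succeq\lambda\,\Diag[P_{ii}].
\]
Since $P$ is the Fisher information matrix of the action vector per unit of time, this condition limits how well the deviations of different agents can mask each other. Every structure is $\lambda$-separated for all small $\lambda$. Define $\rho_\lambda\in(0,1)$ and weights $\eta_i$ by
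\[
\frac{\rho_\lambda^2}{n(1-\rho_\lambda^2)}=\frac{1-\lambda}{\lambda},\qquad
\eta_i\coloneqq\frac{(1-\lambda)\theta_i}{1-\lambda\theta_i}\in(0,\theta_i),\qquad
\eta_0\coloneqq1-\sum_i\eta_i>\theta_0.
\]
A one-factor structure with $\max_i|\rho_i|\le\rho_\lambda$ is $\lambda$-separated. Indeed, it has $\nu_i^2\beta_i^2\le(1-\lambda)/\lambda$, so that $\lambda P_{ii}\le\nu_i^{-2}$ in \eqref{eq:P}. As $\lambda\to0$, we have $\rho_\lambda\to1$ and $\eta_i\to\theta_i$.

\medskip
For fixed preferences, let $\Dc_\lambda$ be the set of optimal diagonals of all $\lambda$-separated structures, with any number of factors.

\begin{theorem}[Exact range]\label{th:range}
Fix the preferences, $\lambda\in(0,1)$ and $d\in\R^n$. The following are equivalent.
\begin{itemize}
\item[$(i)$] $d\in\Dc_\lambda$.
\item[$(ii)$] There is $t>0$ such that $\eta_i+tw_i(d)\ge0$ for all $i\in\{1,\dots,n\}$, and
\begin{equation}\label{eq:criterion}
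\sum_{i:\,d_i\ne1}\Big(\eta_i+\sqrt{\eta_i\big(\eta_i+tw_i(d)\big)}\Big)\ge2.
\end{equation}
\item[$(iii)$] $d$ is the optimal diagonal of a one-factor structure in which $\rho_i=\rho_\lambda$ when $d_i<1$, and $\rho_i=-\rho_\lambda$ when $d_i\ge1$.
\end{itemize}
\end{theorem}

\begin{corollary}[One factor suffices]\label{cor:universal}
Fix the preferences.
\begin{itemize}
\item[$(i)$] Every information structure has the same optimal actions and the same surplus as some one-factor structure with $|\rho_1|=\dots=|\rho_n|$.
\item[$(ii)$] Every optimal diagonal lies in the open ellipsoid $\{d:\sum_iw_i(d)>0\}$.
\item[$(iii)$] If $\gP=\infty$, every point of this ellipsoid with no coordinate equal to $1$ is the optimal diagonal of a one-factor structure.
\end{itemize}
\end{corollary}

\begin{proof}
Part $(i)$ follows from Theorem \ref{th:range} and \eqref{eq:surplus}. For $(ii)$, extend the sum in \eqref{eq:criterion} to all $i$ and use $\sqrt{\eta(\eta+tw)}\le\eta+tw/2$. This gives $t\sum_iw_i(d)\ge4\eta_0>0$. For $(iii)$, we have $\sum_i\theta_i=1$, so that as $t\to0$
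\[
\sum_i\Big(\theta_i+\sqrt{\theta_i\big(\theta_i+tw_i(d)\big)}\Big)=2+\frac t2\sum_iw_i(d)+o(t).
\]
Fix $t>0$ for which the radicands are positive and the sum exceeds $2$. By continuity, condition $(ii)$ of Theorem \ref{th:range} holds for small $\lambda$.
\end{proof}

\paragraph{Reading the criterion.}
The quantity $w_i(d)$ is positive exactly when $d_i$ lies strictly between the risk-sharing level $\theta_i$ and the first-best level $1$. An agent can be pushed outside this interval only if others remain inside it. For $\gP=\infty$, this is essentially the only restriction. For finite $\gP$ or given $\lambda$, the positive terms must exceed the negative ones by a definite factor, which we now compute.

\medskip
For $A,B>0$ with $A+B<1$, set
\[
q(A,B)\coloneqq\sqrt{1+R}-\sqrt R\in(0,1),\qquad R\coloneqq\frac{1-A-B}{AB}.
\]
Equivalently, $q$ is the positive solution of $1/q-q=2\sqrt R$.

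\begin{lemma}[Two-group inequality]\label{lem:two}
Let $d\in\R^n$, let $K$ be a non-empty proper subset of $\{1,\dots,n\}$, and put
\[
A\coloneqq\sum_{i\in K}\eta_i,\qquad B\coloneqq\sum_{i\notin K}\eta_i,\qquad L\coloneqq-\sum_{i\in K}w_i(d),\qquad G\coloneqq\sum_{i\notin K}w_i(d).
\]
Assume $L>0$. If $d\in\Dc_\lambda$, then
\begin{equation}\label{eq:two}
L\le q(A,B)^2\,G.
\end{equation}
Conversely, suppose that all agents have the same $(c_i,\gamma_i)$, that all $d_i<1$, and that $d$ is constant on $K$ and on its complement. Then \eqref{eq:two} implies $d\in\Dc_\lambda$.
\end{lemma}

\subsection{Homogeneous preferences}

Assume in this subsection that $c_i\equiv c$ and $\gamma_i\equiv\gamma$. In contrast with \cite[Section 3.1]{BPT}, the information structure need not be symmetric. Then $\theta_i\equiv\theta=1/h$ and $\eta_i\equiv1/H$, where
\[
h\coloneqq n\Big(1+\frac{\gamma}{\gP}\Big),\qquad H\coloneqq h+n(h-1)\frac{1-\rho_\lambda^2}{\rho_\lambda^2}.
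\]
For $k\in\{1,\dots,n-1\}$ and $y\ge h$, define
\begin{gather*}
s_k\coloneqq\frac{\sqrt{H(H-n)+k(n-k)}-\sqrt{H(H-n)}}{k},\qquad
D_k\coloneqq\frac{1+\theta}{2}-\frac{1-\theta}{2}\sqrt{1+s_k^2},\\
m(y)\coloneqq\frac{4nh+4(h-1)\sqrt{hy(y-n)}}{(h+1)^2}.
\end{gather*}

\begin{theorem}[Depth and number of maluses]\label{th:homog}
Let $c_i\equiv c$, $\gamma_i\equiv\gamma$, $\lambda\in(0,1)$ and $k\in\{1,\dots,n-1\}$.
\begin{itemize}
\item[$(i)$] Over all $\lambda$-separated structures, the minimum of the $k$th smallest coordinate of $d^\star$ is $D_k$. It is attained by a one-factor structure with $\rho_i\equiv\rho_\lambda$.
\item[$(ii)$] Some $\lambda$-separated structure gives a malus to at least $k$ agents if and only if $n-k>m(H)$.
\item[$(iii)$] Over all information structures, the least number of agents without a malus is $\min\{n,\lfloor m(h)\rfloor+1\}$, and
\begin{equation}\label{eq:sqrtlaw}
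\Big|m(h)-4\sqrt{n\gamma/\gP}\Big|<4.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ We have
\[
c\,w_i(d)=\frac{(1-\theta)^2}{4}-\Big(d_i-\frac{1+\theta}{2}\Big)^2.
\]
Put $\bar w\coloneqq(1-\theta)^2/(4c)$. Then $w_i\le\bar w$, with equality at $d_i=(1+\theta)/2$. Also $w_i=-s_k^2\bar w$ at $d_i=D_k$, and $w_i<-s_k^2\bar w$ for $d_i<D_k$. For a set $K$ of size $k$,
\[
R=\frac{H(H-n)}{k(n-k)},\qquad q(A,B)^2=\frac{ks_k^2}{n-k}.
\]
If $d_i^\star<D_k$ for all $i\in K$, then $L>ks_k^2\bar w=q(A,B)^2(n-k)\bar w\ge q(A,B)^2G$, contrary to \eqref{eq:two}. On the other hand, the vector equal to $D_k$ on $K$ and to $(1+\theta)/2$ elsewhere gives equality in \eqref{eq:two}. It is attained by the converse part of Lemma \ref{lem:two} and by Theorem \ref{th:range}.

\medskip
$(ii)$ We have $D_k<0$ if and only if $s_k>2\sqrt h/(h-1)$. Since $s_k$ is the positive root of $ks^2+2s\sqrt{H(H-n)}=n-k$, this is equivalent to
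\begin{equation}\label{eq:count}
n-k>\frac{4hk}{(h-1)^2}+\frac{4\sqrt{hH(H-n)}}{h-1}.
\end{equation}
Multiplying by $(h-1)^2$ and adding $4h(n-k)$ to both sides turns this into $n-k>m(H)$.

\medskip
$(iii)$ As $\lambda$ ranges over $(0,1)$, $H$ ranges over $(h,\infty)$, and $m$ is continuous and increasing. So at least $k$ maluses are possible if and only if $n-k>m(h)$. Corollary \ref{cor:universal}.$(ii)$ excludes $n$ maluses, and the formula follows. Finally, $h-n=n\gamma/\gP$ and
\[
m(h)-4\sqrt{h-n}=\frac{4nh}{(h+1)^2}-\frac{4(3h+1)\sqrt{h-n}}{(h+1)^2}.
\]
The first fraction lies in $(0,4)$. The second is non-negative and at most $12\sqrt{h-2}/(h+1)\le2\sqrt3<4$.
\end{proof}

\begin{corollary}[Correlation needed for a malus]\label{cor:098}
Let $c_i\equiv c$ and $\gamma_i\equiv\gamma$. A one-factor structure with $\max_i|\rho_i|\le0.98$ gives no malus, whatever $n$, $\nu$ and $\gP$. This fails if $0.98$ is replaced by $0.985$.
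\end{corollary}

\begin{proof}
Choose $\lambda$ with $\rho_\lambda^2=25/26>0.98^2$. Then $h\ge n$, $H\ge(h-1)(1+n/25)$ and $H-n\ge n(h-1)/25$. If there were a malus, \eqref{eq:count} with $k=1$ would give
\[
\frac{16}{25}\Big(1+\frac n{25}\Big)<\Big(1-\frac1n\Big)^2\le\Big(1+\frac2n\Big)^{-1}.
\]
This is impossible, because $(1+n/25)(1+2/n)\ge(1+\sqrt2/5)^2>25/16$. An example for the second claim is in Appendix \ref{app:num}.
\end{proof}

\subsection{Heterogeneous preferences}

We return to arbitrary $(c_i,\gamma_i)$. Set
\[
\kappa\coloneqq\bigg(\frac{1-\sqrt{\theta_0}}{1+\sqrt{\theta_0}}\bigg)^2=\bigg(\frac{\sqrt{1+\gP/\bar\gamma}-1}{\sqrt{1+\gP/\bar\gamma}+1}\bigg)^2,
\]
with $\kappa=1$ when $\gP=\infty$.

\begin{theorem}[Bounds uniform in the information structure]\label{th:hetero}
For all preferences and every information structure, the following hold.
\begin{itemize}
\item[$(i)$] $\sum_i(a_i^\star)^-\le\kappa\sum_i(a_i^\star)^+$.
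\item[$(ii)$] For each $i$, $d_i^\star>0$ whenever
\[
\gP\le\frac{16\,\bar\gamma}{\sum_{j\ne i}c_i/c_j}.
\]
\end{itemize}
For each value of $\gP/\bar\gamma$, no constant smaller than $\kappa$ makes $(i)$ true for all $n$. No constant larger than $16$ makes $(ii)$ true for all $n$. Both statements remain valid if one only considers one-factor structures in which $c_i$, $\gamma_i$ and $\rho_i$ do not depend on $i$.
\end{theorem}

\begin{proof}
Choose $\lambda$ for which the structure is $\lambda$-separated.

\medskip
$(i)$ Let $K\coloneqq\{i:d_i^\star<0\}$. We may assume that $K$ is non-empty, and it is proper by Corollary \ref{cor:universal}.$(ii)$. For every real $d_i$,
\[
c_iw_i(d)=d_i-(d_i^2-\theta_id_i+\theta_i)<d_i.
\]
Hence $L>\sum_i(a_i^\star)^->0$ and $G<\sum_i(a_i^\star)^+$. Since $AB\le(1-\eta_0)^2/4$ and $\eta_0>\theta_0$, the number $q=q(A,B)$ satisfies
\[
\frac1q-q\ge\frac{4\sqrt{\eta_0}}{1-\eta_0}\ge\frac{4\sqrt{\theta_0}}{1-\theta_0}=\frac1{\sqrt\kappa}-\sqrt\kappa.
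\]
Thus $q^2\le\kappa$, and \eqref{eq:two} gives the claim.

\medskip
$(ii)$ Suppose that $\gP<\infty$ and $d_i^\star\le0$, and take $K=\{i\}$. Then $L\ge\theta_i/c_i$ and $G\le\sum_{j\ne i}1/(4c_j)$. Moreover
\[
q^2<\frac{AB}{4\eta_0}\le\frac{\theta_i(1-\theta_0)}{4\theta_0}=\frac{\theta_i\gP}{4\bar\gamma}.
\]
By \eqref{eq:two}, $16\bar\gamma<\gP\sum_{j\ne i}c_i/c_j$, which proves $(ii)$.

\medskip
\emph{Sharpness of $\kappa$.} Fix common values $c$ and $\gamma$, fix $\gP$, and let $r\in(0,\kappa)$. Pick $\delta\in(0,1)$ with $r(1+r\delta)<\kappa(1-\delta)$. For even $n$, let $d_i=-r\delta$ on a set $K$ of $n/2$ agents, and $d_i=\delta$ elsewhere. Since $\theta=(1-\theta_0)/n\to0$, we can fix $n$ so large that $\theta<\delta$ and
\[
\frac LG=\frac{(r\delta+\theta)(1+r\delta)}{(\delta-\theta)(1-\delta)}<\kappa.
\]
As $\lambda\to0$, $A=B\to(1-\theta_0)/2$, so $q(A,B)^2\to\kappa$. For small $\lambda$, Lemma \ref{lem:two} and Theorem \ref{th:range} show that $d$ is the optimal diagonal of a one-factor structure with $\rho_i\equiv\rho_\lambda$. Its ratio of negative to positive effort is $r$.

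\medskip
\emph{Sharpness of $16$.} Take homogeneous preferences and $\gP=C\gamma/(n-1)$ with $C>16$. By \eqref{eq:sqrtlaw}, $m(h)<4n/\sqrt C+4<n-1$ for large $n$. For small $\lambda$, Theorem \ref{th:homog} then gives a one-factor structure with a common $\rho_i$ and a malus.
\end{proof}

Part $(ii)$ makes the statement on diagonal entries in \cite[Proposition 3.14]{BPT} quantitative, and uniform in $(\nu,\rho)$. That paper also interprets the malus as the result of an agent's large exposure to the factor. The next result shows that costs and risk aversions cannot be left out of such an explanation.

\begin{proposition}[Who receives a malus]\label{prop:who}
Consider a one-factor structure.
\begin{itemize}
\item[$(i)$] If $d_i^\star<0$, there is $j$ such that $\rho_i\rho_j>0$ and $|\rho_j|/(c_j\nu_j)>|\rho_i|/(c_i\nu_i)$.
\item[$(ii)$] Let $n\ge3$, and let the $\rho_j$ be non-zero and of a common sign. Fix all parameters other than $\gamma_2$ and $c_1$. For every small enough $\gamma_2$, one has $d_1^\star<0$ for all large enough $c_1$.
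\end{itemize}
\end{proposition}

\begin{proof}
$(i)$ Put $\zeta_j\coloneqq\beta_ju_j/\theta_j=\beta_j(1-d_j^\star)/(\eps c_j)$, so that $x=\sum_j\theta_j\zeta_j$. Multiplying \eqref{eq:foc} by $u_j/\theta_j$ and using \eqref{eq:P} gives
\[
\frac{w_j(d^\star)}{\eps}=\frac{(1-\theta_j)u_j^2}{\theta_j\nu_j^2}+\theta_j\zeta_j(\zeta_j-x).
\]
Since $w_i(d^\star)<0$, we have $\zeta_i(\zeta_i-x)<0$. In particular $\beta_i\ne0$, and we may assume $\beta_i>0$. Then $0<\zeta_i<x\le\zeta_j$, where $j$ maximises $\zeta_j$. The display gives $w_j(d^\star)>0$, so $0<1-d_j^\star<1$. Therefore $\beta_j/c_j>\eps\zeta_j>\eps\zeta_i>\beta_i/c_i$.

\medskip
$(ii)$ We may assume that all $\beta_j>0$. Multiply \eqref{eq:foc1} by $\beta_i/E_i$ and sum over $i$ to get
\[
\Big(1-\sum_i\frac{\theta_i\beta_i^2}{E_i}\Big)x=\sum_i\frac{\beta_i(1-\theta_i)}{E_i}.
\]
The bracket is positive because $E_i>\beta_i^2$. Hence
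\[
x\ge\frac{\beta_3(1-\theta_3)/E_3}{1-\theta_2\beta_2^2/E_2}.
\]
This lower bound does not involve $c_1$. It tends to infinity as $\gamma_2\to0$, since then $\theta_2\to1$, $\theta_3\to0$ and $E_2\to\beta_2^2$. For small $\gamma_2$, we thus have $\beta_1x\ge2$ for all $c_1$. By \eqref{eq:foc1}, $d_1^\star\le1-(1+\theta_1)c_1\gamma_1/E_1$, and the right-hand side tends to $-\theta_1$ as $c_1\to\infty$.
\end{proof}

\subsection{Intermediate risk aversion}

We now fix the agents and the information structure, and regard $d^\star$ as a function of $\gP$.

\begin{theorem}[Number and location of sign changes]\label{th:crossings}
\leavevmode
\begin{itemize}
\item[$(i)$] For every information structure and every $i$, the function $\gP\mapsto d_i^\star(\gP)$ has at most $n$ zeros in $(0,\infty]$.
\item[$(ii)$] Let $n\ge3$. Fix any $\gamma_1,\dots,\gamma_n>0$, any non-zero $\rho_1,\dots,\rho_n\in(-1,1)$ of a common sign, and any $0<g_1<\dots<g_n<\infty$. There are costs $c\in(0,\infty)^n$ and scales $\nu\in(0,\infty)^n$ such that, in the one-factor structure,
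\[
\sgn\big(d_1^\star(\gP)\big)=\sgn\prod_{k=1}^n(g_k-\gP),\quad\gP\in(0,\infty).
\]
\end{itemize}
\end{theorem}

Appendix \ref{app:num} gives two sign changes with two agents, so the bound in $(i)$ is attained for every $n\ge2$.

\subsection{Economic interpretation of the bounds}

\paragraph{Number of maluses and their total size.}
With identical preferences and fixed $\gP$, a suitable information structure gives a malus to a fraction of the team that tends to one as $n\to\infty$. When $\gP=\infty$ and $n\ge5$, all but four agents can receive one. The aggregate effect is much more limited. If $\gP\le\bar\gamma$, negative effort is less than $3\%$ of positive effort, and if $\gP\le3\bar\gamma$ it is at most one ninth. A principal can use these guarantees without knowing any cost or covariance.

\paragraph{The role of heterogeneity.}
Differences in signal scales alone can produce a malus, but by Corollary \ref{cor:098} only when the correlation parameter is close to $\pm1$. At lower correlations, the one-factor model needs differences in preferences. This is consistent with the calibration in \cite[Table 3]{BPT}, where all $|\rho_i|<0.9$ and costs differ by a factor of about $15\,000$. By Proposition \ref{prop:who}, in a team of three or more with positive correlations even the least exposed agent can receive a malus. If costs and scales are common, the agent with the largest $|\rho_i|$ never does.

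\paragraph{Between the two limiting regimes.}
A malus can appear and then disappear as the principal becomes more risk-averse. For even $n$, the loading in Theorem \ref{th:crossings}.$(ii)$ is positive for both small and large $\gP$, and negative on $n/2$ separate intervals. Checking the two limits therefore does not rule out a malus at a given level of risk aversion.

\appendix
\section{Technical proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:foc}]
\emph{Step 1: the linear system.} For $u\in\R^n$, the Cauchy--Schwarz inequality gives
\[
u^\top Pu\le\Big(\sum_i|u_i|\sqrt{P_{ii}}\Big)^2\le\frac n{\bar\gamma}\sum_i\gamma_iP_{ii}u_i^2.
\]
Hence $M(\eps)\succeq\Diag[c_i\gamma_i^2]\succ0$ for $\eps\in[0,\bar\gamma/n]$. Substituting $d_i=1-c_i\gamma_iu_i$ in \eqref{eq:foc} and multiplying by $\gamma_i$ gives $M(\eps)u=(\gamma_i-\eps)_{i\le n}$. So \eqref{eq:foc} has exactly one solution $(d,u)$.

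\medskip
\emph{Step 2: verification.} Let $\hat u\coloneqq\sum_iu_ie_i\in\R^{n+\ell}$, and define
\[
z^i\coloneqq\theta_ib+\Sigma^{-1}(u_ie_i-\theta_i\hat u),\quad i\in\{1,\dots,n\}.
\]
Then $z^0=\theta_0(b-\Sigma^{-1}\hat u)$, and $z_i^i=d_i$ by \eqref{eq:foc}. For every $i\ge1$,
\[
\gamma_i\Sigma z^i-\frac{1-z_i^i}{c_i}e_i=\eps(\Sigma b-\hat u).
\]
If $\gP<\infty$, the right-hand side equals $\gamma_0\Sigma z^0$, so the gradient of $f$ vanishes at $z$. If $\gP=\infty$, then $z^0=0$, and the right-hand side does not depend on $i$, which is the Lagrange condition for this constraint. By concavity, $z=z^\star$ in both cases.

\medskip
\emph{Step 3: the value.} In this step, terms with $i=0$ are omitted if $\gP=\infty$. Since $\gamma_i\theta_i=\eps$ and $\sum_{i=0}^n(z^i-\theta_ib)=0$,
\[
\sum_{i=0}^n\gamma_i\|z^i\|_\Sigma^2-\eps\|b\|_\Sigma^2=\sum_{i=0}^n\gamma_i\|z^i-\theta_ib\|_\Sigma^2=\sum_i\gamma_iP_{ii}u_i^2-\eps\,u^\top Pu=\sum_iw_i(d).
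\]
The last equality is \eqref{eq:foc}, multiplied by $\gamma_iu_i$ and summed. Inserting this in \eqref{eq:f} gives \eqref{eq:surplus}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:range}]
We have already seen that the structures in $(iii)$ are $\lambda$-separated, so $(iii)$ implies $(i)$. Write $w_i=w_i(d)$, $u_i=(1-d_i)/(c_i\gamma_i)$ and $J\coloneqq\{i:d_i\ne1\}=\{i:u_i\ne0\}$.

\medskip
\emph{Step 1: a geometric form of the first-order conditions.} Suppose that $P-\lambda\Diag[P_{ii}]$ is the Gram matrix of vectors $v_1,\dots,v_n$ in a Euclidean space. Then $\|v_i\|^2=(1-\lambda)P_{ii}>0$. Put $x_i\coloneqq u_iv_i$ and $x\coloneqq\sum_ix_i$. We have $(Pu)_i=\lambda P_{ii}u_i+v_i\cdot x$ and $\theta_i/\eta_i=(1-\lambda\theta_i)/(1-\lambda)$. So \eqref{eq:foc} is equivalent to
\begin{equation}\label{eq:geo}
d_i-\theta_i=\theta_i\,v_i\cdot\Big(\frac{x_i}{\eta_i}-x\Big),\quad i\in\{1,\dots,n\}.
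\end{equation}
Multiplying by $u_i/\theta_i=(1-d_i)/(\eps c_i)$ gives $w_i/\eps=\|x_i\|^2/\eta_i-x_i\cdot x$, that is,
\begin{equation}\label{eq:sphere}
\|2x_i-\eta_ix\|^2=\eta_i\Big(\eta_i\|x\|^2+\frac{4w_i}{\eps}\Big).
\end{equation}
For $i\in J$ this step is reversible, so the $i$th equations of \eqref{eq:geo} and \eqref{eq:sphere} are equivalent.

\medskip
\emph{Step 2: $(i)$ implies $(ii)$.} The vectors $v_i$ exist because $P-\lambda\Diag[P_{ii}]\succeq0$. Suppose first that $x\ne0$, and take $t\coloneqq4/(\eps\|x\|^2)$. By \eqref{eq:sphere}, $\eta_i+tw_i\ge0$ for all $i$. Since $x_i=0$ outside $J$, the triangle inequality gives
\[
2\|x\|\le\sum_{i\in J}\big(\eta_i\|x\|+\|2x_i-\eta_ix\|\big)=\|x\|\sum_{i\in J}\Big(\eta_i+\sqrt{\eta_i(\eta_i+tw_i)}\Big),
\]
which is \eqref{eq:criterion}. If $x=0$, then $w_i=\eps\|x_i\|^2/\eta_i$ is non-negative for all $i$ and positive on $J$. The set $J$ is non-empty, since $d=1_n$ violates \eqref{eq:foc}. Hence any large $t$ works.

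\medskip
\emph{Step 3: $(ii)$ implies $(iii)$.} The left-hand side of \eqref{eq:criterion} is defined and continuous between $0$ and the given $t$. At $0$ it equals $2\sum_{i\in J}\eta_i<2$. After decreasing $t$, we may therefore assume that \eqref{eq:criterion} is an equality, with $t>0$. Define real numbers by $x\coloneqq2/\sqrt{\eps t}$ and
\begin{align*}
x_i&\coloneqq\frac x2\Big(\eta_i+\sqrt{\eta_i(\eta_i+tw_i)}\Big), & v_i&\coloneqq\frac{x_i}{u_i}, && i\in J,\\
x_i&\coloneqq0, & v_i&\coloneqq-\frac{1-\theta_i}{\theta_ix}, && i\notin J.
\end{align*}
Then $x_i=u_iv_i$ for all $i$, and $\sum_ix_i=x$. For $i\in J$, \eqref{eq:sphere} holds by construction, and hence so does \eqref{eq:geo}. For $i\notin J$, \eqref{eq:geo} holds by the choice of $v_i$. Also $v_i>0$ when $d_i<1$, and $v_i<0$ otherwise. Now set
\[
\rho_i\coloneqq\sgn(v_i)\,\rho_\lambda,\qquad\nu_i\coloneqq\frac1{|v_i|}\sqrt{\frac{1-\lambda}{\lambda}}.
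\]
In \eqref{eq:P} this gives $\beta_i=v_i$ and $\nu_i^{-2}=\lambda P_{ii}$. So $P-\lambda\Diag[P_{ii}]$ is the Gram matrix of the scalars $v_i$. By Step 1 and Proposition \ref{prop:foc}, $d$ is the optimal diagonal of this structure.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Note that $A+B=1-\eta_0<1$. Consider the following condition: there is $t>0$ such that $A-tL\ge0$, $B+tG\ge0$, and
\begin{equation}\label{eq:psi}
\psi(t)\coloneqq\sqrt{A(A-tL)}+\sqrt{B(B+tG)}\ge2-A-B.
\end{equation}
It holds if $d\in\Dc_\lambda$: extend the sum in \eqref{eq:criterion} to all $i$, and apply the Cauchy--Schwarz inequality to the square roots within each group. Under the assumptions of the converse, it is identical to condition $(ii)$ of Theorem \ref{th:range}. It remains to show that it is equivalent to \eqref{eq:two}.

\medskip
Each of the two conditions implies $G>L$. For \eqref{eq:two} this follows from $q<1$, and for \eqref{eq:psi} from $\psi(t)\le A+B+t(G-L)/2$. So assume $G>L$. For $t\in[0,A/L]$, the Cauchy--Schwarz inequality gives
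\begin{align*}
\psi(t)^2&=\Big(\sqrt{AL}\sqrt{A/L-t}+\sqrt{BG}\sqrt{B/G+t}\Big)^2\\
&\le(AL+BG)\Big(\frac AL+\frac BG\Big)=(A+B)^2+AB\Big(\sqrt{G/L}-\sqrt{L/G}\Big)^2.
\end{align*}
Equality holds when $(A/L-t)/(AL)=(B/G+t)/(BG)$. This equation has a root in $(0,A/L)$, because the difference of its two sides is positive at $0$ and negative at $A/L$. Since $(2-A-B)^2=(A+B)^2+4(1-A-B)$, inequality \eqref{eq:psi} can be satisfied if and only if $\sqrt{G/L}-\sqrt{L/G}\ge2\sqrt R$. This is the same as $\sqrt{L/G}\le q(A,B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:crossings}]
\emph{Step 1: the upper bound.} The matrix $M(\eps)$ and the vector $(\gamma_j-\eps)_{j\le n}$ are affine in $\eps$. By Proposition \ref{prop:foc} and Cramer's rule,
\[
d_i^\star=\frac{\Pi_i(\eps)}{\det M(\eps)},
\]
where $\Pi_i$ is a polynomial of degree at most $n$, and the denominator is positive on $[0,\bar\gamma/n]$. At $\eps=0$, this ratio equals $P_{ii}/(c_i\gamma_i+P_{ii})$. Hence $\Pi_i(0)>0$, and $(i)$ follows.

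\medskip
For $(ii)$, let $0<\eps_1<\dots<\eps_n<\bar\gamma/n$ correspond to $g_1,\dots,g_n$. It suffices to make $d_1^\star$ vanish at each $\eps_k$, since then $\Pi_1(\eps)=\Pi_1(0)\prod_k(1-\eps/\eps_k)$. We do this by perturbing a limiting team, with $c_1=\infty$, in which the equation $d_1^\star=0$ holds for every $\eps$.

\medskip
\emph{Step 2: a change of parameters.} We may assume that all $\rho_j>0$. Put
\[
\omega_j\coloneqq\frac{\rho_j^2}{n-\|\rho\|^2},\qquad y_j\coloneqq\frac{\nu_j}{\sqrt{\omega_j}}=\frac1{\beta_j},\qquad\pi_j\coloneqq\gamma_j\big(1+\omega_j+c_j\gamma_j\nu_j^2\big).
\]
Choosing $c_j>0$ and $\nu_j>0$ is the same as choosing
\begin{equation}\label{eq:adm}
y_j>0,\qquad\pi_j>\gamma_j(1+\omega_j).
\end{equation}
Note that $\pi_j>\gamma_j>\bar\gamma/n$. Let $x_j\coloneqq\beta_ju_j$. Multiplying the $j$th equation of \eqref{eq:foc1} by $\gamma_j\omega_jy_j$ gives the equivalent system
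\begin{equation}\label{eq:sys}
(\pi_j-\eps)x_j=\omega_j\big((\gamma_j-\eps)y_j+\eps x\big),\quad j\in\{1,\dots,n\},\qquad x=\sum_jx_j.
\end{equation}
Take $y_1=1$ and $c_1=1/(\gamma_1\delta)$ with $\delta>0$, so that $\pi_1=\gamma_1(1+\omega_1+\omega_1/\delta)$. Then $d_1^\star=0$ if and only if $x_1=\delta$. With $x_1=\delta$, the first equation of \eqref{eq:sys} says that $x$ equals
\[
\hat x\coloneqq1+\delta\,\frac{\gamma_1(1+\omega_1)-\eps}{\omega_1\eps}.
\]
The equations with $j\ge2$ then determine $x_2,\dots,x_n$. The remaining equation $x=\sum_jx_j$ reads $F(\eps)=0$, where
\[
F(\eps)\coloneqq\hat x-\delta-\sum_{j=2}^n\omega_j\frac{(\gamma_j-\eps)y_j+\eps\hat x}{\pi_j-\eps}.
\]
Since \eqref{eq:sys} has a unique solution, $F(\eps)=0$ implies $d_1^\star=0$. For fixed $\eps\in(0,\bar\gamma/n)$, the expression $F(\eps)$ is a smooth function of $\delta\in\R$ and of $(y_j,\pi_j)_{j\ge2}$ in the open set \eqref{eq:adm}.

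\medskip
\emph{Step 3: the limiting team.} Choose $r_2,\dots,r_n>0$ with sum $1$, and set
\[
y_j^0\coloneqq1+\frac{r_j}{\omega_j},\qquad\pi_j^0\coloneqq\gamma_j\Big(1+\frac{\omega_j}{r_j}\Big),\quad j\ge2.
\]
Since $n\ge3$, each $r_j<1$, so \eqref{eq:adm} holds. We can arrange that the $\pi_j^0$ are distinct. Indeed, moving mass from $r_l$ to $r_j$ strictly decreases $\pi_j^0-\pi_l^0$, so each equality $\pi_j^0=\pi_l^0$ defines a closed subset of the open simplex with empty interior. A direct computation gives
\[
\omega_j\big((\gamma_j-\eps)y_j^0+\eps\big)=r_j(\pi_j^0-\eps).
\]
Therefore, at $(\delta,y,\pi)=(0,y^0,\pi^0)$, we have $F(\eps)=1-\sum_{j\ge2}r_j=0$ for every $\eps$.

\medskip
\emph{Step 4: perturbation.} At this point,
\[
\partial_{y_j}F(\eps)=-\omega_j+\frac{\omega_j(\pi_j^0-\gamma_j)}{\pi_j^0-\eps},\quad j\ge2,\qquad\partial_{\pi_2}F(\eps)=\frac{r_2}{\pi_2^0-\eps}.
\]
The span of these $n$ functions contains $(\pi_2^0-\eps)^{-1}$, hence the constants, and hence every $(\pi_j^0-\eps)^{-1}$. As the poles are distinct, the $n$ functions are linearly independent. A non-trivial linear combination of them is a non-zero polynomial of degree at most $n-1$ divided by $\prod_{j\ge2}(\pi_j^0-\eps)$. It cannot vanish at all of $\eps_1,\dots,\eps_n$.

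\medskip
So the Jacobian of $(F(\eps_k))_{k\le n}$ with respect to $(y_2,\dots,y_n,\pi_2)$ is invertible. Keep $\pi_j=\pi_j^0$ for $j\ge3$. By the implicit function theorem, for each small $\delta>0$ there are values of $(y_2,\dots,y_n,\pi_2)$ that satisfy \eqref{eq:adm} and give $F(\eps_k)=0$ for all $k$. Steps 1 and 2 now yield $(ii)$.
\end{proof}

\section{Explicit parameters}\label{app:num}

\paragraph{Two sign changes with two agents.}
Take
\[
n=2,\qquad\gamma_1=\gamma_2=1,\qquad\rho_1=\rho_2=\sqrt{2/3},\qquad(c_1,c_2)=(747,2),\qquad(\nu_1,\nu_2)=(1/6,1).
\]
Then $\eps=\gP/(2+2\gP)$ and
\[
P=\begin{pmatrix}72&6\\6&2\end{pmatrix},\qquad
M(\eps)=\begin{pmatrix}819-72\eps&-6\eps\\-6\eps&4-2\eps\end{pmatrix},\qquad
d_1^\star=\frac{(4\eps-1)(43\eps-16)}{182-107\eps+6\eps^2}.
\]
Agent $1$ receives a malus exactly when $1<\gP<32/11$.

\paragraph{A malus with identical preferences and identical correlations.}
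Take $n=14$, $\gP=\infty$ and $\rho_\lambda^2=32/33<0.985^2$. Then $h=14$, $H=315/16$ and $hH(H-n)<1600$. Hence
\[
m(H)<\frac{784+52\cdot40}{225}<13=n-1.
\]
By Theorem \ref{th:homog}, some one-factor structure with $\rho_i\equiv\rho_\lambda$ gives a malus. The inequality is strict, so the same holds for all large finite $\gP$. This completes the proof of Corollary \ref{cor:098}.

{\small
\begin{thebibliography}{99}

\bibitem{BTXZ} Y.~Babichenko, I.~Talgam-Cohen, H.~Xu, and K.~Zabarnyi. Information design in the principal--agent problem. arXiv:2209.13688, 2022.

\bibitem{BPT} I.~Ben Tahar, D.~Possama\"i, and X.~Tan. Optimal incentive scheme for ESG disclosure. arXiv:2604.24344, 2026.

\bibitem{BKR} F.~Berg, J.~F.~K\"olbel, and R.~Rigobon. Aggregate confusion: the divergence of ESG ratings. \emph{Review of Finance}, 26(6):1315--1344, 2022.

\bibitem{BHM} D.~Bergemann, T.~Heumann, and S.~Morris. Information and volatility. \emph{Journal of Economic Theory}, 158:427--465, 2015.

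\bibitem{BM} D.~Bergemann and S.~Morris. Robust predictions in games with incomplete information. \emph{Econometrica}, 81(4):1251--1308, 2013.

\bibitem{BK} P.~Bolton and M.~Kacperczyk. Do investors care about carbon risk? \emph{Journal of Financial Economics}, 142(2):517--549, 2021.

\bibitem{EP} R.~\'Elie and D.~Possama\"i. Contracting theory with competitive interacting agents. \emph{SIAM Journal on Control and Optimization}, 57(2):1157--1188, 2019.

\bibitem{H82} B.~Holmstr\"om. Moral hazard in teams. \emph{The Bell Journal of Economics}, 13(2):324--340, 1982.

\bibitem{HM87} B.~Holmstr\"om and P.~Milgrom. Aggregation and linearity in the provision of intertemporal incentives. \emph{Econometrica}, 55(2):303--328, 1987.

\bibitem{HM90} B.~Holmstr\"om and P.~Milgrom. Regulating trade among agents. \emph{Journal of Institutional and Theoretical Economics}, 146(1):85--105, 1990.

\bibitem{KK} S.~Kim and M.~Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. \emph{Computational Optimization and Applications}, 26:143--154, 2003.

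\bibitem{KSS} H.~K.~Koo, G.~Shim, and J.~Sung. Optimal multi-agent performance measures for team contracts. \emph{Mathematical Finance}, 18(4):649--667, 2008.

\bibitem{W68} R.~Wilson. The theory of syndicates. \emph{Econometrica}, 36(1):119--132, 1968.

\bibitem{Y26} H.~Yildirim. Rating multiple agents with career concerns. arXiv:2610.24819, 2026.

\bibitem{Z00} S.~Zhang. Quadratic maximization and semidefinite relaxation. \emph{Mathematical Programming}, 87:453--465, 2000.

\end{thebibliography}}

\end{document}
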